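# Optimal bounds for turning Hintikka structures into models in coalitional multiagent epistemic logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tableau procedure of Ajspur, Goranko and Shkatov for the logic **CMAEL(CD)** of common and distributed knowledge certifies satisfiability by a finite Hintikka structure. We determine how much larger than such a structure the smallest model can be. For a fixed set of $k\ge2$ agents and Hintikka structures with $N$ states, the worst case is $\Theta(N^k)$. The exponent changes when distributed knowledge is available only for some coalitions. It is $\min\{r+1,k\}$ for the coalitions of size at most $r$, where $r\ge2$, and $k/(k-1)$ for the grand coalition alone. For a non-empty graph of two-agent coalitions it is $3$, $5/2$ or $2$, according as the girth is $3$, $4$ or larger. Every rational number greater than $1$ occurs for some set of agents and coalitions. Finally, for $k\ge3$ and with each operator counted as one symbol, formulae of length $n$ require models with $2^{\Theta(n\min\{k,n\})}$ states in the worst case.

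**Keywords:** multiagent epistemic logic, distributed knowledge, Hintikka structure, model size, lower bound

## 1 Introduction

When an epistemic formula specifies a multiagent system, one usually wants a system that meets the specification, and preferably a small one. Ajspur, Goranko and Shkatov [1] developed a tableau procedure for this constructive satisfiability problem in **CMAEL(CD)**, the logic with operators of common and distributed knowledge for all coalitions. For a formula of length $n$ with $k$ agents, their tableau has $2^{O(kn)}$ states.

### 1.1 Hintikka structures and the size of models

An open tableau yields a Hintikka structure on the same states. Such a structure need not respect the requirement that the relation of a coalition be the intersection of the relations of its members. In [1] this requirement is enforced by unravelling, which produces an infinite model. We ask how far that step can be improved: if a formula has a Hintikka structure with $N$ states, how many states can its smallest model have?

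The answer depends on the coalitions to which distributed knowledge may be applied. In the table below, the set of $k\ge 2$ agents is fixed, and individual and common knowledge are always allowed.

| Coalitions with distributed knowledge | Worst-case size of the smallest model |
|---|---|
| all | $\Theta(N^k)$ |
| all of size at most $r$, where $r\ge2$ | $\Theta(N^{\min\{r+1,k\}})$ |
| the grand coalition | $\Theta(N^{k/(k-1)})$ |
| the edges of a graph with a triangle | $\Theta(N^3)$ |
| the edges of a triangle-free graph with a 4-cycle | $\Theta(N^{5/2})$ |
| the edges of any other graph with at least one edge | $\Theta(N^2)$ |

We also show that every rational exponent greater than $1$ occurs (Theorem 1). The lower bounds concern all models of the formulae in question, so they apply to every method of model construction. They hold even without common knowledge.

Our second result concerns the exponent $kn$. Count each operator as one symbol. For $3\le k\le n$, there are satisfiable formulae of length $O(n)$ whose tableaux have $2^{O(n)}$ states, while all their models have $2^{\Omega(kn)}$ states. We prove a matching upper bound (Theorem 2). Thus the factor $k$ cannot be removed from the running time of a procedure that must list the states of a model.

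### 1.2 Related work and comparison

The unravelling used in [1] goes back to Fagin, Halpern and Vardi [11]. A finite model property for the logic with operators for the grand coalition was obtained in [13]. Recent work on the coalitional logics still reasons in pseudo-models and passes to models by unravelling or through a completeness theorem [2, 15]. We know of no earlier tight bounds on the cost of that passage. The closest work is the following.

- Bjorndahl and Sink [7] turn a relational structure with $N$ states into a bisimilar *proper* one with $N^2$ states. For $k$ equivalence relations, Corollary 1 replaces this by the optimal $\Theta(N^{k/(k-1)})$.
- Bárány, Gottlob and Otto [3] replace unravellings of hypergraphs by finite covers, of polynomial size when the width is bounded. They do not determine optimal exponents.
- In weakly private secret sharing [4, 5], each coalition either recovers a secret or can exclude none of its values. This is a special case of the coverings used below. Beimel and Franklin [4] obtain an overhead independent of the length of the secret, and Beimel, Ishai, Kushilevitz and Li [5] obtain shares of size linear in the number of parties. The upper bounds in the first two rows of the table are close in spirit to these schemes.

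We borrow several tools. Finite time-stamps taken from a tournament are due to Israeli and Li [14], and suitable tournaments to Erdős [10]. Lemma 9 is a counting version of the familiar bound for ramp schemes [8]. Section 6 uses additive secret sharing, as in [6], together with the standard techniques of filtration and binary counting (see [12] for background).

### 1.3 Structure of the paper

Section 2 fixes the logic and its fragments. Section 3 reduces our question to one about coverings. Section 4 constructs small coverings, and Section 5 proves them optimal. Section 6 treats model size as a function of formula length, and Section 7 lists open questions.

## 2 Syntax and semantics

### 2.1 Formulae and repertoires

Let $\Sigma$ be a set of $k\ge2$ agents. A *coalition* is a non-empty subset of $\Sigma$. Formulae are built from atoms by $\neg$, $\wedge$ and the operators $\mathbf D_A$ and $\mathbf C_A$, where $A$ is a coalition. We write $\mathbf D_a$ for $\mathbf D_{\{a\}}$ and $\widehat{\mathbf D}_A$ for $\neg\mathbf D_A\neg$.

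**Definition 1.** A *repertoire* is a set $\mathcal A$ of coalitions that contains all singletons. An *$\mathcal A$-formula* is a formula in which $\mathbf D_A$ occurs only for $A\in\mathcal A$.

We study four kinds of repertoire. Besides the singletons, they contain the following coalitions.

- $\mathcal A_{\le r}$, for $r\ge2$, contains all coalitions of size at most $r$. Taking $r=k$ gives the full logic.
- $\mathcal A_\Sigma$ contains $\Sigma$.
- $\mathcal A_G$, for a simple graph $G$ on $\Sigma$, contains the edges of $G$.
- $\mathcal A_{p,d}$, for integers $p,d\ge1$, has its own set of agents. Fix $\ell\ge2$ with
$$\frac1{\ell-1}+\frac p{p+d}\le\frac pd. \tag{1}$$
Take a set $Z$ of $p+d$ agents and, for each $p$-element set $X\subseteq Z$, a set $Y_X$ of $\ell$ new agents, these sets being pairwise disjoint. The repertoire contains $Z$ and all the sets $X\cup Y_X$.

### 2.2 Models and pseudo-models

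**Definition 2.** A *pseudo-model* consists of a non-empty set $S$ of states, a valuation of the atoms, and an equivalence relation $\sim_A$ on $S$ for every coalition $A$, such that ${\sim_A}\subseteq{\sim_B}$ whenever $B\subseteq A$. It is a *model* if ${\sim_A}=\bigcap_{a\in A}{\sim_a}$ for every $A$.

We denote the $\sim_A$-class of $s$ by $[s]_A$. The formula $\mathbf D_A\varphi$ holds at $s$ if $\varphi$ holds throughout $[s]_A$. The formula $\mathbf C_A\varphi$ holds at $s$ if $\varphi$ holds at every state reachable from $s$ by finitely many steps along the relations $\sim_a$, $a\in A$.

In a model we write $\approx_A$ for the relations and call their classes *$A$-cells*. The whole set of states counts as the only $\emptyset$-cell.

## 3 Hintikka structures and coverings

### 3.1 The exponent of a repertoire

We need only the following fact about the Hintikka structures of [1].

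**Proposition 1** ([1, Section 3.2]). *A formula is satisfied in a Hintikka structure with $N$ states iff it is satisfied in a pseudo-model with $N$ states.*

Indeed, the passage from Hintikka structures to pseudo-models in [1] keeps the set of states. Conversely, labelling each state with the formulae true at it gives a Hintikka structure. This is stated in [1] for models, and its verification does not use the intersection condition.

**Definition 3.** For a satisfiable formula $\theta$, let $h(\theta)$ and $m(\theta)$ be the least numbers of states of a Hintikka structure and of a model satisfying $\theta$, respectively. Put
$$f_{\mathcal A}(N)=\sup\{m(\theta)\mid \theta\text{ is a satisfiable }\mathcal A\text{-formula with }h(\theta)\le N\}.$$
The repertoire $\mathcal A$ *has exponent* $e$ if $f_{\mathcal A}(N)=\Theta(N^e)$.

Until the end of Section 5, implicit constants may depend on $\Sigma$ and $\mathcal A$, and on nothing else.

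### 3.2 Coverings

**Definition 4.** An *$\mathcal A$-covering* of a pseudo-model $\mathcal P$ is a model $\mathcal M$ with a surjection $\pi$ from its states to those of $\mathcal P$ such that, for every $A\in\mathcal A$, the image of every $A$-cell is a $\sim_A$-class. We say that $w$ lies *over* $\pi(w)$.

The next two lemmas transfer upper and lower bounds from coverings to formulae.

**Lemma 1.** *Let $(\mathcal M,\pi)$ be an $\mathcal A$-covering of $\mathcal P$, and give each state $w$ the valuation of $\pi(w)$. Then $w$ and $\pi(w)$ satisfy the same $\mathcal A$-formulae.*

*Proof.* By induction on formulae. The case of $\mathbf D_A$ follows directly from Definition 4. For $\mathbf C_A$, recall that all singletons belong to $\mathcal A$. Hence $\pi$ maps $\approx_a$-steps to $\sim_a$-steps, and every $\sim_a$-step from $\pi(w)$ lifts to a $\approx_a$-step from $w$. ∎

**Lemma 2.** *Let $\mathcal P$ be a pseudo-model with $N$ states in which every $\sim_a$ is the universal relation. Suppose that every finite $\mathcal A$-covering of $\mathcal P$ has at least $T$ states, where $T$ is a positive integer. Then some satisfiable $\mathcal A$-formula $\theta$ without common knowledge has $h(\theta)\le N$ and $m(\theta)\ge T$.*

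*Proof.* Take an atom $q_s$ for each state $s$, true in $\mathcal P$ exactly at $s$. Put
$$\chi=\bigvee_s\Big(q_s\wedge\bigwedge_{u\ne s}\neg q_u\wedge\bigwedge_{A\in\mathcal A}\big(\mathbf D_A\bigvee_{u\sim_As}q_u\wedge\bigwedge_{u\sim_As}\widehat{\mathbf D}_Aq_u\big)\Big).$$
Let $\mathbf E\varphi=\bigwedge_{a\in\Sigma}\mathbf D_a\varphi$ and $\theta=\mathbf E^T\chi$. Then $\theta$ holds everywhere in $\mathcal P$. So it is satisfiable, by the equivalence of Hintikka structures and models [1], and $h(\theta)\le N$.

Suppose that $\theta$ holds at a state $w$ of a model with fewer than $T$ states. Then $\chi$ holds throughout the connected component of $w$. Map each state of this component to the unique $s$ for which it satisfies $q_s$. By $\chi$, each $A$-cell with $A\in\mathcal A$ is mapped onto a $\sim_A$-class. The map is surjective because $\sim_a$ is universal. This is an $\mathcal A$-covering with fewer than $T$ states, a contradiction. ∎

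If common knowledge is allowed, the same proof works for $\mathbf C_\Sigma\chi$, whose length is $O(N^2)$.

## 4 Construction of small models

In this section, $\mathcal P$ is a pseudo-model whose set of states $S$ has at most $N$ elements.

### 4.1 Basic ideas

A state of the covering consists of a state of $\mathcal P$ and a label for each agent. To follow a step $s\sim_As'$, the members of $A$ keep their labels. Every other agent overwrites its label with some information about $s'$ and a new time-stamp. A coalition then finds its class by reading the newest of its labels.

The covering is large when many combinations of labels are compatible with one class. The task is therefore to record enough information for every coalition, while keeping the number of these combinations small.

### 4.2 Recording rules

For every $k$, there is a finite tournament in which any set of at most $k$ vertices is beaten by a single vertex [10]. Fix one and call its vertices *stamps*. No two stamps beat each other, and no stamp beats itself.

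**Definition 5.** A *recording rule* assigns a function $\rho_{A,b}$ with domain $S$ to each $A\in\mathcal A\cup\{\emptyset\}$ and each agent $b\notin A$, subject to the following condition.

**(R)** Let $B\in\mathcal A$, $|B|\ge2$ and $B\not\subseteq A$. If $\rho_{A,b}(s)=\rho_{A,b}(s')$ for all $b\in B\setminus A$, then $s\sim_Bs'$.

A *label* of $b$ is a triple $(t,A,\rho_{A,b}(s))$, where $t$ is a stamp. We call its last entry the *record*. Each agent has $O(N)$ labels. A *$B$-tuple* assigns to each member of $B$ one of its labels.

**Definition 6.** A $B$-tuple $y$ is *written from $s$ under $A$* if $B\not\subseteq A$ and there is a stamp $t$ such that

1. $y_b=(t,A,\rho_{A,b}(s))$ for all $b\in B\setminus A$;
2. $t$ beats the stamp of $y_a$ for all $a\in B\cap A$.

The *width* of the rule is the maximum, over $B\in\mathcal A$ and $\sim_B$-classes $c$, of the number of $B$-tuples written from some state of $c$ under some $A$.

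**Lemma 3.** *If $\mathcal P$ has a recording rule of width $Q$, then it has an $\mathcal A$-covering with at most $N(1+|\mathcal A|Q)$ states.*

*Proof.* For each $A\in\mathcal A\cup\{\emptyset\}$ and each $A$-tuple $y$, fix a stamp $t_y$ that beats all stamps in $y$. For $s\in S$, let $\mathrm{upd}(A,y,s)$ be the pair $(s,x)$, where
$$x_a=y_a\quad(a\in A),\qquad x_b=(t_y,A,\rho_{A,b}(s))\quad(b\notin A).$$
Let $W$ be the least set such that

- $\mathrm{upd}(\emptyset,(),s)\in W$ for all $s\in S$;
- if $(s,x)\in W$, $A\in\mathcal A$ and $s\sim_As'$, then $\mathrm{upd}(A,x|_A,s')\in W$.

Put $(s,x)\approx_a(s',x')$ iff $s\sim_as'$ and $x_a=x'_a$. Define the relations of coalitions by intersection, and let $\pi(s,x)=s$. This gives a model, and $\pi$ is surjective.

We first establish the following invariant.

$(*)$ *If $(s,x)\in W$ and $B\in\mathcal A$, then $x|_B$ is written from some state of $[s]_B$.*

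For the initial states, $x|_B$ is written from $s$ under $\emptyset$. Consider an update from $(s,x)$ along $s\sim_As'$. If $B\not\subseteq A$, the new $B$-tuple is written from $s'$ under $A$. If $B\subseteq A$, the tuple is unchanged and $[s']_B=[s]_B$. This proves $(*)$.

Next, let $B\in\mathcal A$ and $(s,x)\approx_B(s',x')$. We show that $s\sim_Bs'$. This holds by definition if $|B|=1$, so let $|B|\ge2$. By $(*)$, the common tuple $y=x|_B=x'|_B$ is written from some $u\sim_Bs$ under some $A$, and from some $u'\sim_Bs'$ under some $A'$. Choose $b\in B\setminus A$ and $b'\in B\setminus A'$. If both $b\in A'$ and $b'\in A$, then the stamps of $y_b$ and $y_{b'}$ beat each other, which is impossible. So one of $b,b'$ lies outside $A\cup A'$, and the second entry of its label shows that $A=A'$. Thus $u$ and $u'$ give the same records on $B\setminus A$. By (R), $u\sim_Bu'$, and hence $s\sim_Bs'$.

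Conversely, if $(s,x)\in W$ and $s\sim_Bs'$, then $\mathrm{upd}(B,x|_B,s')$ lies over $s'$ and belongs to the $B$-cell of $(s,x)$. So $\pi$ is an $\mathcal A$-covering.

Finally, there are at most $N$ initial states. By $(*)$, every other state is $\mathrm{upd}(A,y,s')$ for some $A\in\mathcal A$, some $s'\in S$, and some $y$ written from a state of $[s']_A$. There are at most $|\mathcal A|NQ$ such triples. ∎

### 4.3 Rules for the four kinds of repertoire

By Proposition 1 and Lemmas 1 and 3, to prove $f_{\mathcal A}(N)=O(N^e)$ it suffices to find a rule of width $O(N^{e-1})$ for every $\mathcal P$. The stamp $t$ and the set $A$ in Definition 6 contribute only a constant factor to the width.

**Lemma 4.** *If $\mathcal A\subseteq\mathcal A_{\le r}$, then $f_{\mathcal A}(N)=O(N^{\min\{r+1,k\}})$.*

*Proof.* Put $\rho_{A,b}(s)=[s]_\Sigma$. Condition (R) holds because ${\sim_\Sigma}\subseteq{\sim_B}$. For $B\in\mathcal A$ other than $\Sigma$, there are $O(N^{\min\{r,k-1\}})$ $B$-tuples altogether. If $\Sigma\in\mathcal A$, then $r\ge k$. A $\Sigma$-tuple written from a state of a $\sim_\Sigma$-class $c$ has at least one record equal to $c$, so there are $O(N^{k-1})$ such tuples. ∎

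For graphs without triangles, we can arrange that the neighbours of agents who keep their labels record much less.

**Lemma 5.** *If $G$ has no triangle, then $f_{\mathcal A_G}(N)=O(N^{5/2})$. If it also has no 4-cycle, then $f_{\mathcal A_G}(N)=O(N^2)$.*

*Proof.* If $G$ has a 4-cycle, let $J=\lceil\sqrt N\rceil$ and choose $\sigma_1,\sigma_2:S\to\{1,\dots,J\}$ so that $s\mapsto(\sigma_1(s),\sigma_2(s))$ is injective. Otherwise, let $J=1$ and let $\sigma_1,\sigma_2$ be constant.

Enumerate each $A\in\mathcal A_G$ as $\{a_1\}$ or $\{a_1,a_2\}$. As $G$ has no triangle, an agent $b\notin A$ has at most one neighbour in $A$. Put
$$\rho_{A,b}(s)=\begin{cases}\big([s]_{\{a_i,b\}},\ \sigma_i(s)\big)&\text{if $b$ is adjacent to }a_i\in A,\\ s&\text{if $b$ has no neighbour in }A.\end{cases}$$
The second case includes $A=\emptyset$.

To check (R), let $B\not\subseteq A$ be an edge. If $B$ meets $A$, its other endpoint records $[s]_B$. Suppose that $B$ is disjoint from $A$. If one of its endpoints has no neighbour in $A$, that endpoint records $s$. Otherwise the two endpoints have neighbours in $A$, and these are distinct because there is no triangle. Then $A\cup B$ carries a 4-cycle, and the endpoints of $B$ record $\sigma_1(s)$ and $\sigma_2(s)$, which determine $s$.

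To bound the width, fix an edge $B$ and a $\sim_B$-class $c$, and consider a tuple written from $s\in c$ under $A$ with stamp $t$. If $A\cap B=\emptyset$, the tuple is determined by $t$, $A$ and $s$, which gives $O(N)$ possibilities. Otherwise $B=\{a,b\}$ with $a\in A$ and $b\notin A$. There are $O(N)$ labels of $a$, and the record of $b$ is $(c,j)$ for some $j\le J$. Singletons have $O(N)$ tuples. So the width is $O(NJ)$. ∎

**Lemma 6.** *We have $f_{\mathcal A_{p,d}}(N)=O(N^{1+p/d})$ and $f_{\mathcal A_\Sigma}(N)=O(N^{k/(k-1)})$.*

*Proof.* Number the classes of each $\sim_B$ by integers in $\{0,\dots,N-1\}$. We say that $j$ agents *spell* $[s]_B$ if they record, one each, the $j$ digits of its number in base $\lceil N^{1/j}\rceil$.

For $A\in\mathcal A_{p,d}\cup\{\emptyset\}$, use the following rule.

- If $A\ne Z$, the agents in $Z\setminus A$ spell $[s]_Z$. There are at least $d$ of them.
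- For each $X$ with $A\ne X\cup Y_X$, the agents in $Y_X\setminus A$ spell $[s]_{X\cup Y_X}$. There are at least $\ell-1$ of them.

Condition (R) is immediate. Members of $Z$ have $O(N^{1/d})$ labels, and the other agents have $O(N^{1/(\ell-1)})$. By (1), singletons therefore have $O(N^{p/d})$ tuples. Now fix a larger coalition $B$ in the repertoire and a $\sim_B$-class $c$, and count the tuples written from states of $c$ under $A$ with stamp $t$.

If $B=Z$, the labels on $Z\setminus A$ are determined. At most $p$ labels remain, giving $O(N^{p/d})$ tuples.

If $B=X\cup Y_X$, the labels on $Y_X\setminus A$ are determined. When $A\cap Y_X=\emptyset$, only the $p$ labels on $X$ remain, again giving $O(N^{p/d})$ tuples. Otherwise, since $A\ne B$, the set $A$ is a singleton inside $Y_X$. Its member has $O(N^{1/(\ell-1)})$ labels. Under this $A$, all of $Z$ spells $[s]_Z$, so there are $O(N^{p/(p+d)})$ possibilities on $X$. By (1), the product is $O(N^{p/d})$.

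For $\mathcal A_\Sigma$, take $Z=\Sigma$, $p=1$ and $d=k-1$, and omit the sets $Y_X$. ∎

## 5 Optimality of the construction

### 5.1 Branched pseudo-models

Our lower bounds use pseudo-models made of several branches. On each branch, a coalition either knows the state or cannot distinguish any two states of the branch. Coalitions of the first kind force a covering to have many cells. Those of the second kind force the cells to be large.

**Definition 7.** Let $\mathcal I_1,\dots,\mathcal I_g$ be sets of coalitions of size at least $2$, and let $K\ge1$. A coalition is *informed on branch $i$* if it contains a member of $\mathcal I_i$. The pseudo-model $\mathcal P_K(\mathcal I_1,\dots,\mathcal I_g)$ has the states $(i,u)$ with $1\le i\le g$ and $1\le u\le K$, those with first entry $i$ forming *branch $i$*. We put $(i,u)\sim_A(j,v)$ iff the two states are equal or $A$ is informed on neither branch $i$ nor branch $j$.

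These are equivalence relations, and they shrink as $A$ grows. Every $\sim_a$ is universal, so Lemma 2 applies. In any $\mathcal A$-covering, the following hold for $A\in\mathcal A$.

**(U)** If $A$ is not informed on branch $i$, the $A$-cell of a state over branch $i$ contains states over all $K$ states of that branch. If $A$ is informed on no branch, every $A$-cell is mapped onto the whole pseudo-model.

**(I)** If $A$ is informed on branch $i$, states over distinct states of that branch lie in distinct $A$-cells.

### 5.2 Lower bounds for coverings

**Lemma 7.** *Let $z,a_1,\dots,a_d$ be distinct agents, where $d\ge1$, and put $A_j=\{a_1,\dots,a_j\}$. Suppose that $\mathcal A$ contains $\{a_j,z\}$, $A_j$ and $A_{j-1}\cup\{z\}$ for $1\le j\le d$. Let $\mathcal I_j=\{\{a_j,z\}\}$. Then every $\mathcal A$-covering of $\mathcal P_K(\mathcal I_1,\dots,\mathcal I_d)$ has at least $K^{d+1}$ states.*

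*Proof.* No $A_j$ contains $z$. Hence every $A_j$-cell is mapped onto the whole pseudo-model, by (U) for $j\ge1$ and by surjectivity for $j=0$.

Let $V$ be an $A_{j-1}$-cell, and choose $w\in V$ over branch $j$. The coalition $A_{j-1}\cup\{z\}$ is not informed on this branch. By (U), its cell at $w$, which lies in $V$, contains $K$ states over distinct states of the branch. These are pairwise $\approx_z$-related. By (I), no two of them are $\approx_{\{a_j,z\}}$-related. Since we are in a model, no two are $\approx_{a_j}$-related.

Thus every $A_{j-1}$-cell contains at least $K$ distinct $A_j$-cells. So there are at least $K^d$ distinct $A_d$-cells, each with at least $K$ states. ∎

**Lemma 8.** *Suppose that $\mathcal A$ contains $\{a,b\}$, $\{b,c\}$, $\{c,d\}$ and $\{a,d\}$, for distinct agents $a,b,c,d$. Let $\mathcal I_1=\{\{a,d\},\{b,c\}\}$ and $\mathcal I_2=\{\{c,d\}\}$. Then every $\mathcal A$-covering of $\mathcal P_K(\mathcal I_1,\mathcal I_2)$ has at least $K^{5/2}/2$ states.*

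*Proof.* The coalition $\{c,d\}$ is not informed on branch 1. By (U), some $\{c,d\}$-cell contains states $w_1,\dots,w_K$ over the distinct states of that branch. By (I) for $\{a,d\}$, they lie in pairwise distinct $\{a\}$-cells. By (I) for $\{b,c\}$, they also lie in pairwise distinct $\{b\}$-cells.

Fix $u\le K$. The coalition $\{a,b\}$ is informed on no branch, so its cell at $w_u$ contains a set $V_u$ of $K$ states over the distinct states of branch 2. By (I), these lie in $K$ distinct $\{c,d\}$-cells. Each such cell is the intersection of a $\{c\}$-cell and a $\{d\}$-cell. Hence $V_u$ meets at least $\sqrt K$ distinct $\{d\}$-cells or at least $\sqrt K$ distinct $\{c\}$-cells.

One of these alternatives holds for at least $K/2$ indices $u$. By the symmetry that exchanges $a$ with $b$ and $d$ with $c$, we may assume it is the first. For each such $u$, the set $V_u$ meets at least $\sqrt K$ distinct $\{a,d\}$-cells, all inside the $\{a\}$-cell of $w_u$. Different indices give different cells, so we have found at least $K^{3/2}/2$ distinct $\{a,d\}$-cells. Each contains a state over branch 2, on which $\{a,d\}$ is not informed. By (U), each has at least $K$ states. ∎

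The last bound uses Shearer's product inequality [9]. Let $E$ be a finite set of tuples, and let $X_1,\dots,X_n$ be sets of coordinates that cover every coordinate at least $p$ times. Then $|E|^p\le\prod_i|E_{X_i}|$, where $E_X$ is the projection of $E$ to $X$.

**Lemma 9.** *Let $Z\in\mathcal A$ have $p+d$ members, where $p,d\ge1$. Suppose that each $p$-element subset of $Z$ lies in a member of $\mathcal A$ that does not contain $Z$. Then every finite $\mathcal A$-covering of $\mathcal P_K(\{Z\})$ has at least $K^{1+p/d}$ states.*

*Proof.* Associate with each state the tuple of its $\{a\}$-cells, for $a\in Z$, and let $E$ be the set of these tuples. Let $X\subseteq Z$ have $p$ members, and choose $A\in\mathcal A$ with $X\subseteq A$ and $Z\not\subseteq A$. By (U) for $A$ and (I) for $Z$, every $A$-cell yields at least $K$ distinct tuples, all with the same projection to $X$. Hence $|E_X|\le|E|/K$.

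Arrange $Z$ in a cycle and apply Shearer's inequality to its $p+d$ intervals of length $p$. We obtain $|E|^p\le(|E|/K)^{p+d}$, that is, $|E|\ge K^{1+p/d}$. ∎

### 5.3 The exponents

**Theorem 1.** *Fix a set of $k\ge2$ agents in items 1–3.*

1. *For $r\ge2$, the repertoire $\mathcal A_{\le r}$ has exponent $\min\{r+1,k\}$. In particular, the full logic has exponent $k$.*
2. *The repertoire $\mathcal A_\Sigma$ has exponent $k/(k-1)$.*
3. *Let $G$ have at least one edge. Then $\mathcal A_G$ has exponent $3$ if $G$ has a triangle, $5/2$ if it has a 4-cycle but no triangle, and $2$ otherwise.*
4. *The repertoire $\mathcal A_{p,d}$ has exponent $1+p/d$. Thus every rational number greater than $1$ is the exponent of some repertoire.*

*All the lower bounds are attained by formulae without common knowledge.*

*Proof.* The upper bounds are Lemmas 4–6. For the lower bounds, apply Lemma 2 to a branched pseudo-model with $g$ branches and $K=\lfloor N/g\rfloor$. For item 1, use Lemma 7 with $d=\min\{r,k-1\}$. For item 3, use Lemma 7 with $d=2$ on a triangle, Lemma 8 on a 4-cycle, and Lemma 7 with $d=1$ on an edge. For items 2 and 4, use Lemma 9, taking $Z=\Sigma$ and $p=1$ in item 2. ∎

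**Example 1.** Place the agents on a ring, and allow distributed knowledge between neighbours. The exponent is $3$ for three agents, $5/2$ for four, and $2$ for five or more.

A model is *proper* if $\approx_\Sigma$ is the identity. Bounded morphisms below refer to the individual relations, as in [7].

**Corollary 1.** *For fixed $k\ge2$, every model with $N$ states is a bounded morphic image of a proper model with $O(N^{k/(k-1)})$ states. This bound is optimal.*

*Proof.* Replace the relation of $\Sigma$ in the given model by the identity. The result is a pseudo-model, and Lemma 3, with the rule from Lemma 6, gives an $\mathcal A_\Sigma$-covering of the required size. In it, $(s,x)\approx_\Sigma(s',x')$ implies $s=s'$ and $x=x'$, so it is proper.

For optimality, start with $N$ states and universal relations. A proper model mapped onto it by a bounded morphism is an $\mathcal A_\Sigma$-covering of $\mathcal P_N(\{\Sigma\})$, so Lemma 9 applies. ∎

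## 6 Model size and formula length

We now let $k$ vary, and all implicit constants are absolute. The *length* of a formula counts each atom, connective and operator $\mathbf D_A$ or $\mathbf C_A$ as one symbol. This is the natural reading of the bound $O(k\cdot|\theta|)$ on the closure in [1].

### 6.1 Upper bound

**Lemma 10.** *A satisfiable formula $\theta$ with at most $n$ subformulae has a model with at most $2^{n\min\{k,n\}}$ states.*

*Proof.* Call a coalition $A$ *relevant* if it is a singleton or $\mathbf D_A$ occurs in $\theta$. For each subformula $\varphi=\mathbf D_B\psi$, choose $B_\varphi\subseteq B$ as follows. If $|B|=1$, take $B$. Otherwise take two members of $B$, and one member of $B\setminus A$ for each $A\not\supseteq B$ such that $\mathbf D_A$ occurs in $\theta$. There are at most $n-2$ such $A$, so $|B_\varphi|\le\min\{k,n\}$. For every relevant $A$, we have $B_\varphi\subseteq A$ iff $B\subseteq A$.

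Take a model $\mathcal M$ of $\theta$, and let $\tau(w)$ be the set of subformulae of $\theta$ true at $w$. The states of the new model are the pairs $(\tau,\beta)$, where $\tau$ is one of the sets $\tau(w)$ and $\beta$ is a family of bits $\beta_{\varphi,b}$, for $\varphi$ as above and $b\in B_\varphi$. We require that $\sum_b\beta_{\varphi,b}$ be odd exactly when $\varphi\in\tau$. There are at most $2^n\cdot2^{n(\min\{k,n\}-1)}$ such pairs.

Atoms are evaluated according to $\tau$. Two pairs are $\approx_a$-related if they agree on all bits $\beta_{\varphi,a}$ and on all subformulae $\mathbf C_B\psi$ with $a\in B$. The relations of coalitions are the intersections.

Steps of $\mathcal M$ along a relevant $A$ lift to the new model. Indeed, let $w\approx_Aw'$ and let $(\tau(w),\beta)$ be a state. If $w$ and $w'$ disagree on $\varphi=\mathbf D_B\psi$, then $B\not\subseteq A$, so we can flip $\beta_{\varphi,b}$ for one $b\in B_\varphi\setminus A$. They agree on every $\mathbf C_B\psi$ with $B\cap A\ne\emptyset$. Hence these flips give a state $(\tau(w'),\beta')\approx_A(\tau(w),\beta)$.

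We show by induction that a subformula holds at $(\tau,\beta)$ iff it belongs to $\tau$. The Boolean cases are immediate.

- If $\varphi=\mathbf D_A\psi\in\tau$, then $\varphi$ belongs to every $\approx_A$-related pair, because $A$ sees all the bits for $\varphi$. So does $\psi$, by reflexivity in $\mathcal M$.
- If $\mathbf C_A\psi\in\tau$, its membership is preserved along every $\approx_a$ with $a\in A$. Hence $\psi$ belongs to all reachable pairs.
- If $\mathbf D_A\psi$ or $\mathbf C_A\psi$ does not belong to $\tau=\tau(w)$, lift a step or a path of $\mathcal M$ that refutes it at $w$.

Therefore the new model satisfies $\theta$. ∎

### 6.2 Lower bound

The formula below describes a register that a coalition knows, and that each of $j$ of its members can set to any value by changing only its own local state. A single counter serves all $j$ agents, so each of them adds only a constant to the length.

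**Lemma 11.** *For $l\ge1$ and $j\ge0$, there is a satisfiable formula with $j+3$ agents, of length $O(l+j)$ and modal depth $2$, without common knowledge, all of whose models have at least $2^{l(j+1)}$ states.*

*Proof.* Take agents $o,b,c,a_1,\dots,a_j$, and put $X_i=\{o,a_1,\dots,a_i\}$ and $X=X_j$. Take an atom $e$ and three registers $\mathbf x,\mathbf y,\mathbf z$ of $l$ atoms each, read as integers modulo $2^l$. Equality of two registers is expressed in length $O(l)$. So is $\mathbf z=\mathbf y+1$, by
$$(z_0\leftrightarrow\neg y_0)\wedge\bigwedge_{i<l-1}\big((z_{i+1}\leftrightarrow\neg y_{i+1})\leftrightarrow(y_i\wedge\neg z_i)\big).$$
Write $\mathbf W_Aq$ for $\mathbf D_Aq\vee\mathbf D_A\neg q$. Let $\theta=\mathbf D_o\varphi$, where $\varphi$ is the conjunction of
$$\bigwedge_{i<l}(\mathbf W_Xx_i\wedge\mathbf W_{\{b\}}y_i\wedge\mathbf W_{\{c\}}z_i), \tag{2}$$
$$\widehat{\mathbf D}_{X\cup\{b\}}(\mathbf z=\mathbf y+1)\ \wedge\ \widehat{\mathbf D}_{X\cup\{c\}}(\mathbf y=\mathbf z), \tag{3}$$
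$$(e\to\mathbf x=\mathbf y)\ \wedge\ \bigwedge_{i=1}^j\widehat{\mathbf D}_{(X\setminus\{a_i\})\cup\{b\}}\,e. \tag{4}$$

To satisfy $\theta$, take as states all tuples $(u_1,\dots,u_j,\mathbf y,\mathbf z)$ of integers modulo $2^l$. Let $a_i$ see $u_i$, let $b$ see $\mathbf y$, let $c$ see $\mathbf z$, and let $o$ see nothing. Put $\mathbf x=\sum_iu_i$, and let $e$ hold iff $\mathbf x=\mathbf y$. Then (2) holds everywhere. The witnesses for (3) and (4) are obtained by changing $\mathbf z$, $\mathbf y$ or $u_i$, respectively.

Now take any model of $\theta$, and let $U$ be the $\{o\}$-cell of a state satisfying it. Then $\varphi$ holds throughout $U$, and all steps provided by (3) and (4) stay in $U$.

By (2), the first step in (3) preserves $\mathbf y$ and the second preserves $\mathbf z$. Taken in turn, they increase $\mathbf y$ by one within the same $X$-cell. So every $X$-cell in $U$ contains all $2^l$ values of $\mathbf y$.

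The $i$-th step in (4) preserves $\mathbf y$ and makes $\mathbf x=\mathbf y$. Hence every $(X\setminus\{a_i\})$-cell in $U$ contains all values of $\mathbf x$. By (2), $\mathbf x$ is constant on $X$-cells, so states of such a cell with different values of $\mathbf x$ are not $\approx_{a_i}$-related.

It follows that each $X_{i-1}$-cell in $U$ contains at least $2^l$ distinct $X_i$-cells. Thus $U$ contains at least $2^{lj}$ distinct $X$-cells, each with at least $2^l$ states. ∎

**Theorem 2.** *For $k\ge3$ and all $n$ above an absolute constant, the maximum of $m(\theta)$ over satisfiable formulae of length at most $n$ with at most $k$ agents is $2^{\Theta(n\min\{k,n\})}$. The lower bound is attained by formulae of modal depth $2$, without common knowledge, whose tableaux in [1] have at most $4^n$ states.*

*Proof.* The upper bound is Lemma 10. For the lower bound, let the length in Lemma 11 be at most $C(l+j)$, and take $l=\lfloor n/(2C)\rfloor$ and $j=\min\{k-3,l\}$.

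In the absence of common knowledge, the rules of [1] introduce only subformulae of the input and their negations. Since states with equal labels are identified, the tableau has at most $2^{2n}$ states. ∎

**Remark.** Theorem 2 depends on the convention for length. If every occurrence of an agent's name is counted, the model in Lemma 10 has size $2^{O(n)}$, because it uses at most one bit $\beta_{\varphi,b}$ per occurrence. Theorem 1 involves no such convention.

## 7 Concluding remarks

An open final tableau with $N$ states gives a Hintikka structure on those states [1, Section 5.2]. Our construction can therefore replace the unravelling in [1]. For a fixed set of agents and each repertoire in Theorem 1, it gives a model whose size, as a function of the size of the Hintikka structure, is optimal in the worst case up to a constant factor. We have not tried to optimize that factor.

The classification is complete when all coalitions have at most two members. For larger coalitions, the following questions remain open.

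- Does every repertoire have an exponent, and is it always rational?
- Can the exponent be computed from the repertoire?
- Do recording rules always achieve the optimal order of growth?

## References

1. M. Ajspur, V. Goranko, D. Shkatov. Tableau-based decision procedure for the multiagent epistemic logic with all coalitional operators for common and distributed knowledge. arXiv, January 2012; *Logic Journal of the IGPL* 21, 2013.
2. A. Baltag, S. Smets. Learning what others know. arXiv:2109.07255.
3. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10, 2014. arXiv:1309.5822.
4. A. Beimel, M. Franklin. Weakly-private secret sharing schemes. *TCC 2007*, 253–272.
5. A. Beimel, Y. Ishai, E. Kushilevitz, H. Li. Cryptography with weak privacy. Cryptology ePrint Archive, Paper 2025/1978.
6. J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO 1988*.
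7. A. Bjorndahl, P. Sink. A note on proper relational structures. arXiv:2506.17142.
8. G. R. Blakley, C. Meadows. Security of ramp schemes. *CRYPTO 1984*.
9. F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43, 1986.
10. P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47, 1963.
11. R. Fagin, J. Y. Halpern, M. Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. *Journal of the ACM* 39, 1992.
12. J. Y. Halpern, Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.
13. W. van der Hoek, J.-J. Ch. Meyer. A complete epistemic logic for multiple agents: combining distributed and common knowledge. In *Epistemic Logic and the Theory of Games and Decisions*, Kluwer, 1997.
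14. A. Israeli, M. Li. Bounded time-stamps. *Distributed Computing* 6, 1993.
15. R. Murai, S. Liu, K. Sano. Analytic cut in epistemic logics with distributed knowledge. *Advances in Modal Logic 2026*, EPTCS 447, 636–654. arXiv:2606.31886.
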